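# Deciding the Feasibility of a Booking up to a Tolerance is Quasi-Polynomial on Series-Parallel Gas Networks Without a $K_{2,k}$-Minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the feasibility of a booking in passive gas networks with the quadratic pressure law, up to a tolerance $2^{-L}$ on the potential bounds. Thürauf's coNP-hardness proof uses the series-parallel graphs $K_{2,k}$ with pendant nodes. We show that series-parallel networks contain no other obstruction to a quasi-polynomial algorithm. If such a network has $m$ pipes and no $K_{2,k}$-minor, the problem can be solved in time $N^{O(k\log m)}$, where $N$ is the input length including $L$ in unary. Conversely, the problem is coNP-hard on the graphs $K_{2,k}$ themselves, even with one entry and uniform potential bounds. This gives a dichotomy for all minor-closed classes of series-parallel graphs. For outerplanar networks, which include cactus graphs and ladders, we obtain polynomial time.

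## 1. Introduction

In the European entry-exit gas market, traders buy the right to inject or withdraw gas up to certain capacities. These capacities form a booking, and any balanced use of them is a nomination. The network operator must be able to transport every such nomination within the pressure limits. Deciding the feasibility of a booking (FB) therefore concerns a continuum of load situations.

We consider stationary potential-based flows in networks without valves or compressors; see [8] for this model. The flow of a single nomination solves a strictly convex problem [14]. Finding the worst nomination within a booking, however, is a nonconvex problem.

For linear flows with arc capacities, FB is coNP-complete [11]. For potential-based flows, Labbé, Plein, and Schmidt [12] reduce FB to maximizing the potential-difference between each pair of nodes. This leads to polynomial-time algorithms for linear pressure laws and for trees; see also [16]. With the quadratic law, FB is polynomial on a single cycle [13]. Thürauf [17] proves that it is coNP-hard in general. He points to cycles with common arcs as the basis of his construction and proposes cactus graphs as the next case.

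The graph in [17] is very special. It is $K_{2,k}$ with pendant nodes, and it is series-parallel. This raises a question that, to our knowledge, has not been considered: *is $K_{2,k}$ the only reason why series-parallel networks are hard?*

We answer it for the variant of FB with a tolerance $2^{-L}$, where $L$ is part of the input and is written in unary. The reduction in [17] applies to this variant, so discretizing the nominations, which is exponential in $L$, does not settle the question. Let $N$ be the input length and $m$ the number of pipes. We prove three results.

1. On series-parallel networks without a $K_{2,k}$-minor, the problem can be solved in time $N^{O(k\log m)}$.
2. On the family of graphs $K_{2,k}$, it is coNP-hard, even with a single entry and the same bounds at all nodes.
3. On outerplanar networks, it can be solved in polynomial time.

The first two results classify all minor-closed classes of series-parallel graphs. The third covers cactus graphs, up to the tolerance. It also covers ladders, in which arbitrarily many cycles share arcs. Table 1 gives an overview.

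| Networks | Complexity | Variant | Source |
|---|---|---|---|
| Trees, single cycle | polynomial | exact | [12, 13, 16] |
| Outerplanar | polynomial | tolerance | Theorem 5.6 |
| Series-parallel, no $K_{2,k}$-minor | $N^{O(k\log m)}$ | tolerance | Theorem 7.7 |
| All $K_{2,k}$ | coNP-hard | both | Theorem 4.2 |
| All $K_{2,k}$ with pendant nodes | coNP-hard | both | [17] |

*Table 1. Complexity of FB for the quadratic pressure law.*

We build on several known ideas. Fixing almost all nodes at their bounds and then applying real algebraic geometry is the strategy of [13]. The sign properties of linear series-parallel and planar networks go back to [6] and [5]. Our recursion combines Brent's balancing of formulas [2] with the halving argument behind Gusfield's bound for parametric shortest paths [10]. Gas flows are not piecewise linear, so we simplify the functions after each step, in the spirit of Yomdin's parametrizations [19].

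Section 2 defines the problems, and Section 3 collects analytic tools. Section 4 proves hardness, and Section 5 treats outerplanar networks. Sections 6 and 7 give the algorithm for series-parallel networks. Section 8 lists open questions.

## 2. Problem Description

A network is a weakly connected, loopless directed graph $G=(V,A)$ with $n$ nodes, $m$ arcs, and rational coefficients $\Lambda_a>0$. Each node is an entry, an exit, or an inner node. Graph-theoretic terms refer to the underlying undirected graph. A graph is *series-parallel* if it has no $K_4$-minor. We write nominations as signed injections.

**Definition 2.1.** A *booking* is a vector $b\in\mathbb Q^V_{\ge0}$ that vanishes at inner nodes. Let $[d_u^-,d_u^+]$ be $[0,b_u]$ for entries and $[-b_u,0]$ otherwise. The *booking-compliant nominations* form the polytope
$$\mathcal N=\Big\{d\in\mathbb R^V:\ \sum_{u}d_u=0,\ d^-\le d\le d^+\Big\}.$$

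**Definition 2.2.** Given rational bounds $0<\pi_u^-\le\pi_u^+$, the booking is *feasible* if every $d\in\mathcal N$ admits flows $q$ and potentials $\pi$ with
$$\sum_{a\in\delta^{\rm out}(u)}q_a-\sum_{a\in\delta^{\rm in}(u)}q_a=d_u,\qquad u\in V,\tag{1a}$$
$$\pi_u-\pi_v=\Lambda_aq_a|q_a|,\qquad a=(u,v)\in A,\tag{1b}$$
$$\pi_u^-\le\pi_u\le\pi_u^+,\qquad u\in V.\tag{1c}$$

Equations (1a) and (1b) determine the flows and all potential-differences. Let $\varphi_{st}(b)$ be the maximum of $\pi_s-\pi_t$ over $\mathcal N$. By Theorem 10 of [12], the booking is feasible if and only if
$$\varphi_{st}(b)\le\pi_s^+-\pi_t^-\quad\text{for all } s,t\in V.\tag{2}$$

**Feasibility of a Booking up to a Tolerance (FBT).**
*Input:* A network, potential bounds, a booking $b$, and $L\in\mathbb N$ in unary.
*Task:* Answer "yes" if $b$ is feasible. Answer "no" if $b$ is infeasible even after all upper bounds are raised by $2^{-L}$. Otherwise, either answer is allowed.

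**Approximating the Maximum Potential-Difference (AMPD).**
*Input:* A network, a booking $b$, nodes $s\ne t$, and $L\in\mathbb N$ in unary.
*Task:* Compute a rational number within $2^{-L}$ of $\varphi_{st}(b)$.

By (2), FBT reduces to fewer than $n^2$ instances of AMPD with precision $L+1$. Hardness of FBT refers to reductions that only produce instances with a prescribed answer.

## 3. Notations and Basic Observations

Fix an instance of AMPD of length $N$. We write "poly" for a quantity bounded by a fixed polynomial in $N$. Constants in $O(\cdot)$ are absolute, and $\|\cdot\|$ is the maximum norm. It suffices to reach an error of $O(2^{-L})$.

Let $B=1+\lceil\sum_ub_u\rceil$. All our pressure laws are odd and strictly increasing. Hence arcs may be reoriented freely, flows are acyclic, and $|q_a|\le B$ whenever $\|d\|_1\le B$.

We first replace $q|q|$ by an analytic function. For a rational $0<\delta\le 1/(2B^3)$, put
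$$\psi(q)=q\sqrt{\frac{q^2+\delta^2}{1+\delta^2q^2}},\qquad \varepsilon(q)=\frac{2\psi(q)}{\psi'(q)}-q,\qquad\omega(q)=|q|+\delta .$$

**Lemma 3.1.** Let $x\in\mathbb R$, and let $\rho>0$ be below a small absolute constant.

(a) We have $\delta\le\psi'(x)\le2/\delta$. If $|x|\le B$, then $\big|\psi(x)-x|x|\big|\le\delta B$.

(b) The function $\psi$ is holomorphic near the disc $|\zeta-x|\le\rho\,\omega(x)$, and $\psi'(\zeta)=(1+O(\rho))\psi'(x)$ there. If $|x|\le B$, then also $\varepsilon(\zeta)=O(\delta)$.

*Proof.* Write $\psi=qw$. Then $\psi'=w\beta$ with
$$\beta=2-\frac{\delta^2}{q^2+\delta^2}-\frac{\delta^2q^2}{1+\delta^2q^2}=1-\frac{\delta^2}{q^2+\delta^2}+\frac1{1+\delta^2q^2}.$$
On the real line, $w\in[\delta,1/\delta]$, $\beta\in[1,2]$, and $|q|-\delta^2|q|^3\le w\le|q|+\delta$. This gives (a).

The zeros of $q^2+\delta^2$ and $1+\delta^2q^2$ have distance at least $\omega(x)/\sqrt2$ from $x$. On the disc, both polynomials thus change by a factor $1+O(\rho)$, and so do $w$ and $\beta$. Finally, $\varepsilon=q(2-\beta)/\beta=O(\delta^2/\omega(x)+\delta^2\omega(x)^3)$. ∎

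Let $f(d)$ be the value of $\pi_s-\pi_t$ when $\psi(q_a)$ replaces $q_a|q_a|$ in (1b).

**Lemma 3.2.** On $\mathcal N$, the function $f$ differs from the original potential-difference by at most $m\delta B\max_a\Lambda_a$.

*Proof.* Let $q,\tilde q$ be two flows for the same $d$. There is an $s$-$t$ path along which $q\le\tilde q$, with flows measured in the direction of travel. Otherwise, the set of nodes reachable from $s$ in this way would have a larger net outflow under $q$ than under $\tilde q$. Apply this to the original and the smoothed flow, in both orders, and sum Lemma 3.1(a) along the path. ∎

We choose $\delta\ge2^{-\rm poly}$ so that this error is at most $2^{-L}$. From now on, except in Section 4, we use the law $\psi$.

By the implicit function theorem, $q$ and $f$ are analytic in $d$. Their derivatives are given by the linear electrical network with resistances
$$r_a=\Lambda_a\psi'(q_a).$$
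Let $y^{uv}$ denote its potentials for a unit current from $u$ to $v$. Since the Laplacian is symmetric, $y^{st}$ is the gradient of $f$ on the balanced vectors.

**Observation 3.3.** Let $d$ maximize $f$ over the balanced vectors of any box $[d^-,d^+]$, and let $y=y^{st}$. There is $\kappa\in[y_t,y_s]$ such that $d_u=d_u^+$ if $y_u>\kappa$, and $d_u=d_u^-$ if $y_u<\kappa$.

Indeed, $d$ maximizes the linear function $y$ over this set, and $y_t\le y_u\le y_s$ for all $u$. So the claim follows from linear programming duality.

**Lemma 3.4.** Any $2n$ new arcs can be added, with coefficients of polynomial length, such that $f(d)$ changes by at most $2^{-L}$ whenever $\|d\|_1\le B$.

*Proof.* Let $R=2m\max_a\Lambda_a/\delta$, and give the new arcs the coefficient $\Lambda^*$. Summing along old arcs shows that all potential-differences are at most $RB$. So a new arc carries at most $RB/(\delta\Lambda^*)$. The old network thus sees injections that differ from $d$ by at most $4nRB/(\delta\Lambda^*)$ in the 1-norm. Since $y_s-y_t\le R$, the function $f$ is $R$-Lipschitz in this norm. ∎

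A quotient of two polynomials in $r$ is called *cancellation-free* if each has degree at most $m$ and coefficients of only one sign, and the denominator is nonzero. We view it as a function of $q$. Fix $\rho=c/m$ with a small rational constant $c>0$. For a real vector $z$, define the polydisc
$$\Pi(z)=\{\hat z:\ |\hat z_l-z_l|\le\rho\,\omega(z_l)\text{ for all }l\}.$$

**Lemma 3.5.** A cancellation-free function $g$ is holomorphic near $\Pi(q)$, and $|g(q)|/2\le|g|\le2|g(q)|$ on $\Pi(q)$.

*Proof.* By Lemma 3.1(b), each monomial changes by a factor within $1/4$ of $1$. The same then holds for the numerator and for the denominator. ∎

We will combine this lemma with the usual continuation argument for differential equations. Suppose a vector field is holomorphic near $\Pi(z)$. If derivative bounds valid on $\Pi(z)$ confine a solution to the concentric polydisc of half the size for all complex times in a disc, then the solution is holomorphic on that disc.

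Finally, call a function *$M$-tame* on an interval $I$ if it extends holomorphically, with modulus at most $M$, to the disc of radius $16|I|$ around the midpoint of $I$.

**Lemma 3.6.** Let $g$ be $M$-tame on $I$. Interpolation at $D+1$ equidistant points, with data errors at most $\eta$, approximates $g$ on $I$ within $2^D\eta+16^{-D}M$. If $g$ is $M$-tame in each variable separately on a rectangle, the error of tensor interpolation is at most $4^D\eta+2\cdot8^{-D}M$.

*Proof.* The $j$-th Lagrange polynomial is bounded by $\binom Dj$ on $I$, so the interpolation operator has norm at most $2^D$. By Cauchy's estimates, the Taylor polynomial of degree $D$ has error at most $32^{-D}M/31$. This proves the first claim, and applying it twice proves the second. ∎

## 4. Hardness

The graphs in [17] have pendant nodes, so a minor-closed class can contain every $K_{2,k}$ without containing them all. We therefore adapt the reduction, keeping its coefficients and its use of strict convexity.

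Let positive integers $S_1,\dots,S_k$ with sum $K$ form an instance of Partition [7]. Take an entry $s$ and exits $t,z_1,\dots,z_k$. The arcs $(s,z_i)$ and $(z_i,t)$ have coefficient $1/S_i^2$. Set
$$b_s=6K,\qquad b_t=3K,\qquad b_{z_i}=6S_i.$$

**Lemma 4.1.** If the Partition instance is feasible, then $\varphi_{st}(b)\ge50$. Otherwise, $\varphi_{st}(b)\le50-1/K$.

*Proof.* Write the flows on $(s,z_i)$ and $(z_i,t)$ as $S_i\xi_i$ and $S_i\eta_i$. Then $\phi:=\pi_s-\pi_t=\xi_i|\xi_i|+\eta_i|\eta_i|$ for all $i$. Given a partition, choose $(\xi_i,\eta_i)=(7,1)$ on one part and $(5,5)$ on the other. This is booking-compliant and gives $\phi=50$.

Conversely, suppose a compliant nomination has $\phi>50-1/K$. Put
$$\tau_i=\xi_i-\eta_i\in[0,6],\qquad h_i=\tau_i(6-\tau_i),\qquad e_i=2\xi_i+\eta_i-15.$$
Then $(\xi_i,\eta_i)=(5+\tau_i/3,\,5-2\tau_i/3)+(e_i/3,\,e_i/3)$. The first summand is positive and has squared length $50-5h_i/9$. Moreover,
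$$\sum_iS_ie_i=2d_s+|d_t|-15K\le0.\tag{3}$$
Hence some $e_i$ is nonpositive, which gives $\phi\le50$.

From $49<\phi\le50$ and $0\le\tau_i\le6$, we get $4.9<\xi_i<8$ and $|\eta_i|<8$. The mean value theorem now yields $\phi-50+5h_i/9=\mu_ie_i$ with $\mu_i\in[3,11]$. Thus $e_i>h_i/20-1/(3K)$. Together with (3), this implies
$$\sum_iS_ih_i<\frac{20}3,\qquad 2d_s+|d_t|>15K-\frac13 .$$
Since $d_s\le6K$ and $|d_t|\le3K$, the sum $\sum_iS_i\tau_i=d_s-|d_t|$ is within $1/3$ of $3K$.

Round each $\tau_i$ to the nearer value $\bar\tau_i\in\{0,6\}$. This changes it by at most $h_i/3$, so $|\sum_iS_i\bar\tau_i-3K|<1/3+20/9<3$. The left-hand side is a multiple of $3$ and hence zero. The indices with $\bar\tau_i=6$ therefore have total weight $K/2$. ∎

**Theorem 4.2.** FBT is coNP-hard on the family of graphs $K_{2,k}$, even with one entry and identical potential bounds at all nodes.

*Proof.* Use the bounds $[1,51-1/K]$ and the least $L$ with $2^{-L}<1/K$. If a partition exists, the prescribed answer is "no" by Lemma 4.1.

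Suppose none exists. As the only entry, $s$ has the highest potential. We have $\pi_s-\pi_{z_i}\le\pi_s-\pi_t$ if $\eta_i\ge0$, and $\pi_s-\pi_{z_i}<36$ if $\eta_i<0$. So all potential-differences are at most $50-1/K$, and $b$ is feasible by (2). ∎

## 5. Outerplanar Networks

Let $G$ be outerplanar, without loss of generality with $n\ge3$. By Lemma 3.4, we may assume that $G$ consists of an *outer cycle* through all nodes and noncrossing chords.

Let $T$ be the sum of $\prod_{a\notin F}r_a$ over all spanning trees $F$. Let $T(ux|vx')$ be the same sum over spanning forests with two components, one containing $u,x$ and the other $v,x'$. Kirchhoff's formula, see [3], states
$$y^{uv}_x-y^{uv}_{x'}=\frac{T(ux|vx')-T(ux'|vx)}{T}.\tag{4}$$
If $a=(x,x')$ is an arc, both forest polynomials are divisible by $r_a$, and each quotient consists of monomials of $T$. By Lemma 3.5, the current that a unit current from $u$ to $v$ induces on an arc thus has modulus at most $4$ throughout $\Pi(q)$.

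**Lemma 5.1.** Let $x$ precede $x'$ on one of the two paths of the outer cycle from $u$ to $v$. Then $y^{uv}_x-y^{uv}_{x'}$ is positive and cancellation-free.

*Proof.* By planarity, there are no disjoint paths from $u$ to $x'$ and from $x$ to $v$. So $T(ux'|vx)=0$. The outer paths from $u$ to $x$ and from $x'$ to $v$ extend to a forest counted by $T(ux|vx')$. ∎

This reduces the search for a worst nomination to line segments.

**Lemma 5.2.** For every maximizer $d$ of $f$ on $\mathcal N$, there are nodes $u\ne v$ such that $d=d^+$ in the interior of one outer $u$-$v$ path and $d=d^-$ in the interior of the other.

*Proof.* Take $y$ and $\kappa$ from Observation 3.3. By Lemma 5.1, $y$ decreases strictly along both outer $s$-$t$ paths. Let $u$ be the last node with $y_u\ge\kappa$ on the first path. Let $v$ be the first node with $y_v\le\kappa$ on the second. If $u\ne v$, we are done. Otherwise, all other nodes lie strictly on the same side of $\kappa$, and we replace $v$ by a neighbor of $u$ on the cycle. ∎

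It thus suffices to maximize $f$ on fewer than $n^2$ segments
$$d(\theta)=d^0+\theta(\mathbb 1_u-\mathbb 1_v)\in\mathcal N,\qquad\theta\in\Theta.$$
Fix one of them. Call the outer path with $d=d^+\ge0$ *upper* and the one with $d=d^-\le0$ *lower*. Primes denote derivatives with respect to $\theta$.

A *cross arc* joins interior nodes of the two paths, and we orient it from the upper to the lower one. Every other arc has both ends on one path, and we orient it from $u$ towards $v$. For these other arcs, $q_a'$ is positive and cancellation-free by Lemma 5.1. This argument does not apply to cross arcs, for which we use the homogeneity of the quadratic law instead.

Let $a=(w,w')$ be a cross arc and $y=y^{ww'}$. Let $V_a$ be the node set of the outer $w$-$w'$ path through $u$. Put
$$\theta_a=\sum_{x\in V_a}d_x(\theta),\qquad P_a=\frac1{r_a}\Big(\sum_{x\in V_a}d_x(y_x-y_u)+\sum_{x\notin V_a}d_x(y_x-y_v)\Big).$$
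Then $\theta_a-\theta$ is constant. In $P_a$, the terms for $u$ and $v$ vanish. In every other term, the constant $d_x$ is zero or has the same sign as the potential-difference, by Lemma 5.1. Hence $P_a$ is nonnegative and cancellation-free, with denominator $r_aT$.

**Lemma 5.3.** Let $\theta_0\in\Theta$, and let $q$ be holomorphic with values in $\Pi(q(\theta_0))$ on a disc around $\theta_0$. On this disc, every cross arc satisfies
$$\theta_aq_a'=q_a-P_a+O(m\delta).\tag{5}$$

*Proof.* Let $\theta$ be real. By symmetry of the Laplacian, the injections $d$ induce on $a$ the electrical current
$$\frac1{r_a}\sum_xd_xy_x=P_a+\theta_a\frac{y_u-y_v}{r_a}=P_a+\theta_aq_a'.$$
For every arc $e$, the product $r_e(q_e+\varepsilon(q_e))=2\Lambda_e\psi(q_e)$ is twice the potential drop. So $q+\varepsilon(q)$ is itself an electrical flow. By linearity,
$$q_a+\varepsilon(q_a)=P_a+\theta_aq_a'+\sum_{e\in A}J_{ae}\,\varepsilon(q_e),$$
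where $J_{ae}$ is the current on $a$ for a unit current between the ends of $e$. This identity extends to the disc. There, $|J_{ae}|\le4$ and $\varepsilon(q_e)=O(\delta)$. ∎

We measure the relative speed at which the flows change by
$$\nu(\theta)=\sum_{a\text{ not cross}}\frac{q_a'}{\omega(q_a)}+\sum_{a\text{ cross}}\frac1{\omega(\theta_a)}\Big(m+\frac{P_a}{\omega(q_a)}\Big).$$

**Lemma 5.4.** There is a constant $c_1>0$ with the following property. For each $\theta_0\in\Theta$, the flow is holomorphic with values in $\Pi(q(\theta_0))$ on the disc $|\theta-\theta_0|\le c_1\rho/\nu(\theta_0)$. At real points of this disc, $\nu$ is within a constant factor of $\nu(\theta_0)$.

*Proof.* By (4), $q'$ is a function of $q$ that is holomorphic near the polydisc. We bound it while $q$ stays in the polydisc, marking values at $\theta_0$ by a superscript $0$.

If $a$ is not a cross arc, Lemma 3.5 gives $|q_a'|\le2\nu^0\omega(q_a^0)$. For a cross arc, (5) and $|q_a'|\le4$ give
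$$\omega(\theta_a)\,|q_a'|=O\big(m\,\omega(q_a^0)+P_a^0\big).$$
Since $\nu^0\ge1/\omega(\theta_a^0)$, the value $\omega(\theta_a)$ is within a factor $2$ of $\omega(\theta_a^0)$ on the disc. Thus $|q_a'|=O(\nu^0\omega(q_a^0))$ for all arcs. For small $c_1$, the continuation argument applies. The second claim follows from Lemma 3.5. ∎

The next lemma bounds the number of such discs that we need.

**Lemma 5.5.** With $\lambda=\log(1+B/\delta)$, we have $\int_\Theta\nu\,d\theta=O(m^2\lambda)$.

*Proof.* Let $\Phi$ be the odd primitive of $1/\omega$. On $\Theta$, both $|\Phi(q_a)|$ and $|\Phi(\theta_a)|$ are at most $\lambda$. An arc that is not a cross arc contributes $\int\Phi(q_a)'\,d\theta\le2\lambda$.

By (5), the summand of a cross arc equals
$$\frac{O(m)}{\omega(\theta_a)}-\chi\cdot\Phi(q_a)',\qquad\chi=\frac{\theta_a}{\omega(\theta_a)}.$$
The first term integrates to $O(m\lambda)$. The function $\chi$ is increasing with values in $[-1,1]$. Integration by parts thus bounds the integral of the second term by $4\lambda$. ∎

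**Theorem 5.6.** AMPD and FBT can be solved in polynomial time on outerplanar networks.

*Proof.* For rational $\theta$, the flow minimizes $\sum_a\Lambda_a\int_0^{q_a}\psi$ subject to (1a). The Hessian of this function has eigenvalues between $2^{-\rm poly}$ and $2^{\rm poly}$, and its gradient is explicit. So the ellipsoid method [9] computes polynomially many bits of $q(\theta)$ in polynomial time. By Lemma 3.5, this also gives $\nu(\theta)$ up to a constant factor.

Traverse $\Theta$ from left to right. From $\theta_0$, take a step whose length is a power of two that is at most $c_1\rho/(17\nu(\theta_0))$ and within a constant factor of it. By (5), $\nu\le2^{\rm poly}$, so all points visited have polynomial length. By Lemma 5.4, each step but the last contributes at least a constant multiple of $\rho$ to $\int\nu$. Lemma 5.5 therefore bounds the number of steps by $O(m^3\lambda)$.

The objective is a signed sum of terms $\Lambda_a\psi(q_a)$ along a path. By Lemma 5.4, it is $2^{\rm poly}$-tame on each step. Lemma 3.6 gives a polynomial of polynomial degree within $2^{-L}$ of it. We maximize these univariate polynomials by root isolation and return the largest value over all steps and segments. ∎

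## 6. Worst-Case Nominations in Series-Parallel Networks

Let $G$ now have neither a $K_4$-minor nor a $K_{2,k}$-minor, where $k\ge3$. We show that some maximizer lies on one of few low-dimensional faces of $\mathcal N$.

A *two-terminal* graph is built from single arcs by series and parallel compositions and has two distinguished *poles*. Every block of a series-parallel graph is two-terminal, with the ends of any of its arcs as poles [6]. A *shore* is a node set such that it and its complement are nonempty and connected.

**Lemma 6.1.** A connected graph with $m$ arcs and no $K_4$- or $K_{2,k}$-minor has at most $2m^k$ shores. They can be listed in time $m^{O(k)}$.

*Proof.* Complementary pairs of shores correspond to inclusion-minimal cuts. A minimal cut containing an arc $a$ is a minimal cut between the ends of $a$ in the block of $a$. So it suffices to list the minimal cuts between the poles of a two-terminal graph.

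Set $w=0$ for an arc, $w=\max\{1,w_1,w_2\}$ for a series composition, and $w=w_1+w_2$ for a parallel composition. By induction, there is a $K_{2,w}$-minor whose side of size two consists of branch sets containing the two poles. Hence $w\le k-1$. The numbers of minimal cuts add in series and multiply in parallel. By induction, there are at most $m^w$ of them, and the recursion lists them. ∎

Suppose a component of $G-x$ contains neither $s$ nor $t$. It influences $f$ only through its total injection, so we delete it and add its intervals to the interval of $x$. After repeating this, $G+st$ has no cut node. We keep the name $\mathcal N$ for the new polytope.

**Lemma 6.2.** Let $H$ be a network without $K_4$- or $K_{2,k}$-minor such that $H+st$ has no cut node. Let $d$ maximize $f$ over the balanced vectors of a box. Then there are disjoint shores $U\ni s$ and $W\ni t$ with $d=d^+$ on $U\setminus\{s\}$ and $d=d^-$ on $W\setminus\{t\}$. The set $Z$ of remaining nodes satisfies one of the following.

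(i) $|Z|<k$.

(ii) Exactly two nodes $z_1,z_2\in Z$ have neighbors outside $Z$. The graph $H[Z]$ is connected, and $H[Z]+z_1z_2$ has no cut node and no $K_4$-minor.

If $H+st$ has no $K_4$-minor, then (i) holds.

*Proof.* Take $y$ and $\kappa$ from Observation 3.3. By the maximum principle, every component of $\{y>\kappa\}$ contains $s$, and every component of $\{y<\kappa\}$ contains $t$. No node other than $s$ has the value $y_s$, since $s$ would separate such nodes from $t$ in $H+st$. The same holds for $t$. So if $\kappa\in\{y_s,y_t\}$, the claim holds with $Z=\emptyset$.

Otherwise, let $U=\{y>\kappa\}$ and $W=\{y<\kappa\}$. Let $Z_0$ consist of the nodes of $Z$ with a neighbor outside $Z$. As $y$ is harmonic on $Z$, each of them is adjacent to both $U$ and $W$. Hence $|Z_0|<k$, and $U$ and $W$ are shores. If $Z=Z_0$, then (i) holds.

Now let $X$ be a component of $Z\setminus Z_0$. Since $H+st$ has no cut node, $X$ has two neighbors $z_1,z_2\in Z_0$. The connected sets $U$, $W$, $X\cup\{z_1\}$, and $\{z_2\}$ are pairwise adjacent, except possibly for $U$ and $W$. They thus form a $K_4$-minor of $H+st$. Adding a third node of $Z_0$ to $U$ would give a $K_4$-minor of $H$. So $Z_0=\{z_1,z_2\}$, and $H[Z]$ is connected.

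A path through $U$ shows that $H[Z]+z_1z_2$ is a minor of $H$. Any cut node of this graph would also be a cut node of $H+st$. Hence (ii) holds. ∎

A *face with $h$ free nodes* arises from $\mathcal N$ by fixing all but $h$ nodes at one of their bounds.

**Lemma 6.3.** In time $N^{O(k)}$, we can list faces with at most $2k+4$ free nodes such that one of them contains a maximizer of $f$.

*Proof.* Apply Lemma 6.2 to a maximizer $d$. In case (i), the shores $U,W$ determine a suitable face with free nodes $Z\cup\{s,t\}$.

In case (ii), consider the network $G[Z]$. Fix its injections at $z_1$ and $z_2$ to the net flows that these nodes send into $G[Z]$ under $d$. Keep the intervals of its other nodes. Any balanced vector in this box with the same value of $\pi_{z_1}-\pi_{z_2}$ can replace $d$ on $Z\setminus\{z_1,z_2\}$ without changing $f$.

Let $d^{\min}$ and $d^{\max}$ minimize and maximize this difference. Case (i) applies to both. So each is at prescribed bounds, determined by two shores of $G[Z]$, except at $z_1,z_2$ and at most $k-1$ further nodes.

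Number the nodes and move from $d^{\min}$ to $d^{\max}$ as follows. Let $i$ be the first node above its target and $j$ the first node below its target. Shift injection continuously from $i$ to $j$ until one of them reaches its target, and repeat. By the intermediate value theorem, the required difference occurs along the way.

At that moment, every node other than $i,j$ has its value from $d^{\min}$ or from $d^{\max}$. Which one depends only on whether the node must decrease or increase, and on its position relative to $i$ or $j$. Six shores and the pair $(i,j)$ thus determine a face that contains a maximizer. Its free nodes are $s,t,z_1,z_2,i,j$ and at most $2(k-1)$ others. We enumerate all choices by Lemma 6.1. ∎

## 7. A Quasi-Polynomial Algorithm

It remains to maximize $f$ on a face with few free nodes. By adding at most $2n$ arcs, any connected series-parallel graph can be made two-terminal in polynomial time [6, 18]. By Lemma 3.4, we assume that $G$ is two-terminal.

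We use two results of real algebraic geometry [1, 15]. With a fixed number of variables, quantifier elimination takes time polynomial in the length of the formula and in its degrees. Existential sentences of polynomial length and degree in $O(h)$ variables can be decided in time $N^{O(h)}$. Inequalities involving $\psi$ need no extra variables, because $p\le\psi(x)$ is equivalent to $p|p|(1+\delta^2x^2)\le x|x|(x^2+\delta^2)$.

Consider the binary decomposition tree of $G$. Each vertex $H$ is a two-terminal subnetwork. Let $x_H$ be the flow entering $H$ at its first pole, and let $p_H$ be the potential drop between its poles. Let $d(H)$ be the total injection at its other nodes, excluding both poles. If $H_1,H_2$ are the children of $H$, then
$$\begin{aligned}
&\text{single arc }a:&&p_H=\Lambda_a\psi(x_H),\\
&\text{parallel:}&&x_H=x_{H_1}+x_{H_2},\quad p_{H_1}=p_H,\quad p_{H_2}=p_H,\\
&\text{series at node }u:&&p_H=p_{H_1}+p_{H_2},\quad x_{H_1}=x_H,\quad x_{H_2}=x_H+d(H_1)+d_u.
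\end{aligned}\tag{6}$$
The *full system* consists of (6) and the equation that sets $x_G$ to the injection at the first pole of $G$.

A *context* $C=(H,H^\circ)$ is the subtree of $H$ without the proper descendants of one of its vertices $H^\circ$, the *hole*. Its variables $z$ are those of all its vertices. Its equations are those of all its vertices except the hole. There are two more variables than equations.

We write these equations as $F_C(z)=\gamma(\theta)$ with $F_C(0)=0$. We assume that each entry of $\gamma(\theta)$ is a rational constant in $[-B,B]$ of polynomial length, or such a constant plus $\theta$. Here, $\theta\in[-B,B]$ is a single parameter.

For two coordinates $i,j$, let $\Psi_{ij}(z)=(F_C(z),z_i,z_j)$, and let $\Delta_{ij}$ be its Jacobian determinant. Each $r_a$ occurs in at most one matrix entry. So $\Delta_{ij}$ is a multi-affine polynomial in $r$ with integer coefficients. The pair $(i,j)$ is *admissible* if $\Delta_{ij}\not\equiv0$.

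**Lemma 7.1.** The coefficients of each $\Delta_{ij}$ have one sign, and the two variables of the hole form an admissible pair.

*Proof.* Fix $r>0$ and consider the kernel of the Jacobian of $F_C$. By induction, the equations of a subtree not containing the hole leave its top variable $x$ free and make all its variables positive multiples of $x$.

Along the path from the hole to the top of $C$, each step therefore multiplies $(x,p)^\top$ by
$$\begin{pmatrix}1&0\\R&1\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}1&1/R\\0&1\end{pmatrix}\qquad\text{with }R>0.$$
So the variables of any path vertex parametrize the kernel. Every variable is a positive multiple of a path variable, the choice of which is independent of $r$.

Two path variables are linearly dependent if and only if a certain entry of a product of the above matrices vanishes. The matrices are nonnegative, so this does not depend on $r$. Hence $\Delta_{ij}$ vanishes everywhere or nowhere on the positive orthant, and in the latter case it has constant sign. Each monomial of a multi-affine polynomial dominates when its variables are large and all others are small. So all coefficients have this sign. ∎

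**Lemma 7.2.** There is an integer $\Gamma\le2^{\rm poly}$ such that, for every context and admissible pair, $\Psi=\Psi_{ij}$ is bijective and
$$\Gamma^{-1}\|z-\tilde z\|\le\|\Psi(z)-\Psi(\tilde z)\|\le\Gamma\|z-\tilde z\|.$$
The same holds for the left-hand side of the full system.

*Proof.* The difference $\Psi(z)-\Psi(\tilde z)$ is the Jacobian applied to $z-\tilde z$, with each $r_a$ replaced by a difference quotient in $[\delta\Lambda_a,2\Lambda_a/\delta]$. By Lemma 7.1, the modulus of the determinant is at least one of its monomials, and hence at least $2^{-\rm poly}$. Cramer's rule gives the inequalities. The image of $\Psi$ is then both closed and open.

For the full system, the induction in Lemma 7.1 shows that the Jacobian is regular for all $r>0$. So the same argument applies. ∎

We can thus define the *samples*
$$z^{ij}(\theta,\alpha,\beta)=\Psi_{ij}^{-1}(\gamma(\theta),\alpha,\beta).$$
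From now on, $\lambda$ denotes a polynomially bounded integer that exceeds a large constant and satisfies $2^\lambda\ge\max\{\Gamma,2B,1/\delta\}$. By repeated halving, we split $[-2^\lambda,2^\lambda]$ into a family $\mathcal I$ of $O(m\lambda)$ intervals such that $|I|\le\rho\,\omega(x)/100$ for all $x\in I\in\mathcal I$.

The next lemma shows that, for fixed $\theta$, polynomially many samples describe all solutions of norm at most $2^\lambda$.

**Lemma 7.3.** Let $F_C(z)=\gamma(\theta)$ and $\|z\|\le2^\lambda$. There is an admissible pair $(i,j)$ with the following property. If $z_i\in I\in\mathcal I$ and $z_j\in I'\in\mathcal I$, then all coordinates of $z^{ij}(\theta,\cdot,\cdot)$ are $2^{\lambda+1}$-tame in each variable separately on $I\times I'$.

*Proof.* Write $\omega_l=\omega(z_l)$, and choose $(i,j)$ to maximize $|\Delta_{ij}|/(\omega_i\omega_j)$ at $z$. By Cramer's rule,
$$\frac{\partial z^{ij}_l}{\partial\alpha}=\frac{\Delta_{lj}}{\Delta_{ij}},\qquad\frac{\partial z^{ij}_l}{\partial\beta}=\frac{\Delta_{il}}{\Delta_{ij}}.$$
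These quotients are cancellation-free by Lemma 7.1. By maximality and Lemma 3.5, they are bounded on $\Pi(z)$ by $2\omega_l/\omega_i$ and $2\omega_l/\omega_j$, respectively.

Move $\beta$ from $z_j$ to any point of $I'$. Then move $\alpha$ within the complex disc of radius $17|I|$ around $z_i$. Coordinate $l$ changes by at most $(2+34)\rho\,\omega_l/100$, so the continuation argument applies. The other variable is symmetric. ∎

We next treat the dependence on $\theta$. The following is an algorithmic variant of Theorem 4.1 in [19]. What matters for us is that the degree of the output does not depend on the degree of the input.

**Lemma 7.4.** Let $\Theta$ be an interval of length at most $2^\lambda$, and let $g\colon\Theta\to[-2^\lambda,2^\lambda]$. Suppose that $\Theta$ has rational endpoints of polynomial length, and that the graph of $g$ is defined by a formula of polynomial length and degree in $O(1)$ variables. Suppose also that $g$ is within $2^{-3\lambda}$ of a $2^\lambda$-Lipschitz function. In polynomial time, we can split $\Theta$ into polynomially many intervals and compute on each a polynomial of degree at most $\lambda$ within $2^{-\lambda}$ of $g$.

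*Proof.* On the current interval $I$, compute $g$ at $\lambda+1$ equidistant points within $2^{-3\lambda}$, as numbers with $O(\lambda)$ bits. Interpolate, and test the error by quantifier elimination. If the test fails, halve $I$ and recurse.

If $|I|\le2^{-4\lambda}$, then $g$ is within $2^{1-3\lambda}$ of a constant, and the test succeeds by Lemma 3.6. So the recursion has depth at most $5\lambda$.

By quantifier elimination, $g$ has polynomially many discontinuities. Its graph lies in the zero set of a square-free polynomial $F(\theta,y)\ne0$ of polynomial degree. We may remove any factors $y\pm2^{\lambda+1}$ from $F$. Let $E$ consist of the discontinuities, the complex zeros of the leading coefficient and of the discriminant of $F$ in $y$, and the complex zeros of $F(\cdot,\pm2^{\lambda+1})$. This set has polynomial size.

Suppose $E$ misses the disc of radius $32|I|$ around the midpoint of $I$. Then $g$ extends holomorphically to this disc and omits the values $\pm2^{\lambda+1}$. Schottky's theorem [4] states that a holomorphic function on a disc that omits $0$ and $1$, and has modulus at most $1$ at the center, is bounded by an absolute constant on the disc of half the radius. Hence $g$ is $O(2^\lambda)$-tame on $I$, and the test succeeds. So only $O(|E|)$ intervals fail at each depth. ∎

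**Definition 7.5.** A *$\lambda$-atlas* of $C$ is a subdivision of $[-B,B]$ into intervals, each with a list of polynomial maps $P(\theta,w)$, called *charts*. We require the following for every $\theta$ in such an interval. Each solution of $F_C(z)=\gamma(\theta)$ with $\|z\|\le2^\lambda$ is within $2^{-\lambda}$ of $P(\theta,w)$ for some listed $P$ and some $w\in[0,1]^2$.

**Lemma 7.6.** A $\lambda$-atlas of any context can be computed in time $N^{O(\log m)}$. Each interval has $O(m^4\lambda^2)$ charts, which have degree $O(\lambda)$ and coefficients of polynomial length.

*Proof.* If $C$ consists of the hole alone, one affine chart suffices. Otherwise, we proceed recursively.

*Splitting.* Let the size of $C=(H,H^\circ)$ be its number of series and parallel vertices other than the hole. Let $H'$ be the lowest vertex on the path from $H$ to $H^\circ$ such that $(H',H^\circ)$ has more than half this size. Let $H_1$ be its child on the path and $H_2$ its other child. Descend from $H_2$ to a leaf $a$, always entering a largest subtree.

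The contexts $(H,H')$, $(H_1,H^\circ)$, and $(H_2,a)$ partition the variables of $C$. The first two have at most half the size of $C$. By the choice of $a$, splitting the third produces only parts of at most half its size. The recursion therefore has depth $O(\log m)$.

Compute $20\lambda$-atlases of the three parts, and fix an interval $\Theta$ of their common refinement. Concatenating charts gives polynomially many maps $Q(\theta,w)$ with $w\in[0,1]^6$. They approximate all solutions of $C$ of norm at most $2^{20\lambda}$ within $2^{-20\lambda}$.

*Approximating the samples.* Take $\lambda+1$ equidistant points in each interval of $\mathcal I$. Fix two such points $\alpha,\beta$ and an admissible pair $(i,j)$. By Lemma 7.2, the function $z(\theta)=z^{ij}(\theta,\alpha,\beta)$ is $2^\lambda$-Lipschitz and has norm at most $2^{2\lambda}$. So for each $\theta\in\Theta$, some $Q$ and $w$ satisfy
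$$\big\|\Psi_{ij}(Q(\theta,w))-(\gamma(\theta),\alpha,\beta)\big\|\le2^{-19\lambda}.\tag{7}$$
Let $g_l(\theta)$ be the least value of $Q_l(\theta,w)$ over all $Q$ and $w$ satisfying (7). Its graph is defined by a formula of polynomial length and degree in $O(1)$ variables. Lemma 7.2 gives $|g_l-z_l|\le2^{-18\lambda}$.

Lemma 7.4, applied with $5\lambda$, now yields a piecewise polynomial of degree at most $5\lambda$ within $2^{-4\lambda}$ of $z_l$. We do this for all $i,j,\alpha,\beta,l$. The common refinement splits $\Theta$ into polynomially many intervals.

*Building the charts.* On each new interval, form one chart for every admissible pair and all $I,I'\in\mathcal I$. It is the tensor interpolant of the approximate samples on $I\times I'$, rescaled to $[0,1]^2$. By Lemmas 7.3 and 3.6, every solution of norm at most $2^\lambda$ is approximated by one of these charts within
$$4^\lambda2^{-4\lambda}+2\cdot8^{-\lambda}2^{\lambda+1}\le2^{-\lambda}.$$

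*Running time.* Over the whole recursion, $\lambda$ grows by a factor $20^{O(\log m)}$ and hence stays polynomial. The number and the degree of the new charts depend only on $m$ and $\lambda$. Their coefficients arise by interpolating numbers with $O(\lambda)$ bits on intervals obtained by polynomially many halvings. So these sizes do not compound between levels. Each level multiplies the number of intervals by a fixed polynomial and takes polynomial time per interval. ∎

We can now prove the main result.

**Theorem 7.7.** On series-parallel networks without a $K_{2,k}$-minor, AMPD and FBT can be solved in time $N^{O(k\log m)}$.

*Proof.* By Lemma 6.3, it suffices to maximize $f$ on a nonempty face with $h=O(k)$ free nodes. Make the graph two-terminal as above. In the decomposition tree, mark the series vertices whose middle node is free, and mark their lowest common ancestors. At most $2h$ vertices are marked.

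Form a context at the root and at each child of a marked vertex. Its hole is the highest marked vertex in its subtree, or any leaf if there is none. These $O(h)$ contexts partition the variables. The equations of each context $C$ depend on the free injections only through one sum $\theta_C(d)$, namely over the free nodes of its hole other than the poles. So Lemma 7.6 applies. Compute $\lambda$-atlases with $2^\lambda\ge2^{L+1}mB\Gamma^2/\delta$.

Choose an interval and a chart for each context. There are $N^{O(h\log m)}$ choices. For each, let $z$ be the concatenation of the chosen charts, evaluated at $\theta_C(d)$ and $w_C\in[0,1]^2$. Impose three conditions:

- $d$ lies in the face,
- each $\theta_C(d)$ lies in its chosen interval,
- $z$ satisfies the full system for $d$ with residual at most $\Gamma2^{-\lambda}$.

Under these conditions, maximize the signed sum of the drops $p_a$ along a fixed $s$-$t$ path. This problem has $O(h)$ variables. Binary search finds its value within $2^{-L}$, or detects infeasibility, in time $N^{O(h)}$.

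By Lemma 7.2, each exact solution on the face has norm at most $2^\lambda$. It is therefore within $2^{-\lambda}$ of a feasible $z$ for some choice. Conversely, each feasible $z$ is within $\Gamma^22^{-\lambda}$ of the exact solution for the same $d$. The largest value found thus differs from the maximum of $f$ on the face by $O(2^{-L})$. ∎

Together with Theorem 4.2, this gives the dichotomy.

**Corollary 7.8.** Let $\mathcal G$ be a minor-closed class of series-parallel graphs. If $\mathcal G$ contains every $K_{2,k}$, then FBT is coNP-hard on $\mathcal G$. Otherwise, FBT can be solved on $\mathcal G$ in time $N^{O(\log N)}$, with a constant depending on $\mathcal G$. In that case it is not coNP-hard, unless every problem in NP has a quasi-polynomial algorithm.

## 8. Conclusion

For minor-closed classes of series-parallel networks, the graphs $K_{2,k}$ separate the coNP-hard cases of FBT from the quasi-polynomial ones. Cycles with common arcs do not suffice for hardness, since outerplanar networks admit a polynomial-time algorithm.

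Three questions remain open. First, our algorithms need the tolerance, and we do not know the complexity of exact FB on outerplanar networks.

Second, we do not know whether Theorem 7.7 can be made polynomial for fixed $k\ge4$. The polynomial bound in Section 5 rests on the homogeneity of the pressure law and on the fact that every booking interval contains zero. Sections 6 and 7 use neither property.

Third, Lemmas 6.1, 6.2, and 7.1 rely on the absence of $K_4$-minors. Further obstructions may therefore appear beyond series-parallel graphs.
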